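\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark*}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{On Index Coding for Complements of Circular Perfect Graphs: A Chain Rule Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhavana and Krishnan showed that if the complement of an undirected side-information graph is circular perfect, then the broadcast rate equals the circular clique number, and the circular chromatic number, of that complement. Their proof quotes its hardest step, the lower bound for complements of circular cliques. We give a short proof of the whole theorem, including that step. The lower bound, which holds for nonlinear codes, comes from one non-increasing sequence of conditional entropies and two uses of the chain rule. It needs no linear program, induction or division with remainder. We also include a short proof, along the lines of Haemers' tensor argument, of their second theorem: over a common finite field, the vector linear broadcast rates of a possibly directed graph and of its complement have product at least the number of vertices.
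\end{abstract}

\section{Introduction}
\label{sec1}
In index coding, a problem due to Birk and Kol \cite{BK}, one source serves several receivers by a noiseless broadcast, and each receiver already holds some of the messages wanted by the others. This prior knowledge is recorded in a \textit{side-information graph} $G$. The least number of transmitted symbols needed per message symbol is the \textit{broadcast rate} $\beta(G)$. For undirected $G$ it lies between the clique number and the chromatic number of the complement $\overline{G}$ \cite{YBJ}, and so it is known for perfect graphs. Bhavana and Krishnan \cite{BhK} determined it whenever $\overline{G}$ belongs to Zhu's larger class of \textit{circular perfect graphs} \cite{ZHU}. In that case $\beta(G)=\omega_c(\overline{G})=\chi_c(\overline{G})$, where $\omega_c$ and $\chi_c$ are the circular clique and circular chromatic numbers.

The difficulty in this theorem is the bound $\beta\geq k/d$ for the complement of the circular clique $K_{k/d}$. In \cite{BhK} this bound is quoted, and is then transferred to $G$ through confusion graphs. We know of two earlier proofs of it. Blasiak, Kleinberg and Lubetzky \cite[Theorem 5.3]{BKL} combine submodularity constraints for a cyclically symmetric solution of a linear program. Maleki, Cadambe and Jafar \cite[Theorem 5]{MCJ} bound the information carried about an arc of consecutive messages, summed over all rotations of the arc. They treat short arcs by induction and reduce long arcs to short ones by division with remainder (see also the account in \cite[Section II]{VaR}).

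After the definitions in Section \ref{sec2}, we give a self-contained proof of the theorem in Section \ref{sec3}. We consider the average uncertainty of a message given the codeword and the $m$ messages preceding it on the circle. This quantity is non-increasing in $m$, and the decoding condition bounds the sum of one block of $d$ consecutive values. That single estimate controls all later values, so there is no need to treat short and long arcs separately. Averaging over rotations is taken from \cite{BKL,MCJ}. The monotonicity is the familiar one for stationary sources \cite[Chapter 4]{CT}, and is closely related to the sliding-window inequality of Jiang, Marukala and Liu \cite{JML}. Our contribution is the one-block estimate and the short derivation it allows. The matching code is that of \cite{BhK}.

Section \ref{sec4} treats the other theorem of \cite{BhK}, a bound of Nordhaus--Gaddum type \cite{NoG} on the product of the vector linear rates of complementary graphs over a common field. Our proof is much shorter than the one in \cite{BhK}, but its idea is not new: it is the tensor argument of Haemers \cite{Hae}, written as a product code. Section \ref{sec5} closes with a brief discussion.

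\textit{Notations and Terminology}: Graphs are finite, simple and nonempty, and are undirected unless stated otherwise. We write $[n]=\{1,\ldots,n\}$, and $\Z_k$ for the integers modulo $k$. The distance between $i,j\in\Z_k$ around the circle is $|i-j|_k$. A finite field $\F_q$ is fixed throughout. Shannon entropy is denoted by $H$. We use the chain rule, the fact that conditioning does not increase entropy, and the bound on entropy by the logarithm of the alphabet size \cite[Chapter 2]{CT}.

\section{Definitions}
\label{sec2}
An index coding problem consists of the following.
\begin{itemize}
\item A source holds messages $x_1,\ldots,x_n\in\F_q^t$.
\item Receiver $i\in[n]$ wants $x_i$ and knows $x_j$ for all $j$ in a set $S_i\subseteq[n]\setminus\{i\}$.
\end{itemize}
The sets $S_i$ define a directed graph $G$ on $[n]$. When $j\in S_i$ is equivalent to $i\in S_j$, we regard $G$ as undirected, and $S_i$ is the neighbourhood of $i$. In the complement $\overline{G}$, receiver $i$ has the side-information set $[n]\setminus(S_i\cup\{i\})$.

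An \textit{index code} of length $l$ maps the messages to a codeword in $\F_q^l$, in such a way that every receiver can always recover its message from the codeword and its side information. Its \textit{rate} is $l/t$. The code is \textit{linear} if the codeword is $\sum_j B_jx_j$ for fixed $l\times t$ matrices $B_j$ over $\F_q$. The broadcast rate $\beta(G)$ is the infimum of the rates of all index codes, over all $t$. By subadditivity this is also the limit of the optimal rate as $t\to\infty$. The \textit{vector linear broadcast rate} $\beta_{vl}(G)$ is the infimum over linear codes. Thus $\beta(G)\leq\beta_{vl}(G)$.

\section{The Broadcast Rate for Complements of Circular Perfect Graphs}
\label{sec3}
We first recall the circular parameters \cite{V,ZHU}. For integers $k\geq d\geq 1$, a $(k,d)$ \textit{circular coloring} of a graph is a map $f$ from its vertices to $\Z_k$ with $|f(u)-f(v)|_k\geq d$ for every edge $uv$. The \textit{circular chromatic number} $\chi_c$ is the minimum of $k/d$ over such colorings.

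For $k\geq 2d$, the \textit{circular clique} $K_{k/d}$ has vertex set $\Z_k$, with $i$ and $j$ adjacent exactly when $|i-j|_k\geq d$. The \textit{circular clique number} $\omega_c$ is the largest $k/d$, with $\gcd(k,d)=1$, for which $K_{k/d}$ is an induced subgraph. As usual, $\omega_c=\chi_c=1$ for a graph without edges. A graph is \textit{circular perfect} if $\omega_c=\chi_c$ for each of its induced subgraphs.

The following lemma is the lower bound. It does not require the circular clique to be induced, or $k$ and $d$ to be coprime.

\begin{lemma}
\label{lower}
Let $d\geq1$ and $k\geq 2d$, and suppose that $\overline{G}$ contains a copy of $K_{k/d}$. Then every index code for $G$, linear or not, has rate $l/t\geq k/d$.
\end{lemma}
\begin{IEEEproof}
Label the vertices of the copy by $\Z_k$. Let their messages $X_i$, $i\in\Z_k$, be independent and uniform, set all other messages to zero, and let $Y$ be the codeword. Take logarithms to the base $q^t$, so that $H(X_i)=1$ and $H(Y)\leq l/t$. Receiver $i$ knows no $X_j$ with $|i-j|_k\geq d$, so
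\begin{equation}
\label{decode}
X_i\text{ is a function of }Y,X_{i\pm1},\ldots,X_{i\pm(d-1)}.
\end{equation}
For $0\leq m\leq k-1$, define
\[
u_m=\frac1k\sum_{i\in\Z_k}H(X_i\mid Y,X_{i-m},\ldots,X_{i-1}).
\]
Since conditioning does not increase entropy,
\[
1\geq u_0\geq u_1\geq\cdots\geq u_{k-1}=0,
\]
where the last equality follows from (\ref{decode}).

We apply the chain rule twice, each time averaging over the starting point $i$. Going once around the circle gives
\begin{align}
u_0+\cdots+u_{k-1}&=H(X_0,\ldots,X_{k-1}\mid Y)\nonumber\\
&\geq k-l/t. \label{whole}
\end{align}
Going $d$ steps, with the preceding $d-1$ messages given, yields
\begin{align}
&u_{d-1}+\cdots+u_{2d-2}\nonumber\\
&\ =\frac1k\sum_{i\in\Z_k}H(X_i,\ldots,X_{i+d-1}\mid Y,X_{i-d+1},\ldots,X_{i-1})\nonumber\\
&\ \leq d-1. \label{block}
\end{align}
The inequality holds because, by (\ref{decode}), $X_i$ is determined by the conditioning variables and the $d-1$ messages $X_{i+1},\ldots,X_{i+d-1}$.

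Now consider the $k-d\geq d$ terms $u_{d-1},\ldots,u_{k-2}$. By (\ref{block}), the first $d$ of them have mean at most $(d-1)/d$. The sequence is non-increasing, so the mean of all $k-d$ terms is also at most $(d-1)/d$. The $d-1$ terms before them are at most $1$ each, and $u_{k-1}=0$. Hence (\ref{whole}) gives
\[
k-\frac lt\leq (d-1)+(k-d)\,\frac{d-1}{d}=k-\frac kd,
\]
that is, $l/t\geq k/d$.
\end{IEEEproof}

The upper bound uses the code of \cite{BhK}, which is a fractional clique cover code in the sense of \cite{BKL}.

\begin{lemma}
\label{upper}
If $\overline{G}$ has a $(k,d)$ circular coloring $f$, then $G$ has a linear index code over $\F_q$ with $t=d$ and $l=k$.
\end{lemma}
\begin{IEEEproof}
Take $k$ slots indexed by $\Z_k$. For each vertex $v$, place the $d$ symbols of $x_v$ in the slots $f(v),\ldots,f(v)+d-1$, one in each. Transmit the sum of the symbols in each slot. If distinct vertices $u,v$ share a slot, then $|f(u)-f(v)|_k<d$, so they are adjacent in $G$. Each receiver therefore knows all the other symbols in each of its slots, and subtracts them.
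\end{IEEEproof}

The two lemmas give the main theorem of \cite{BhK}, together with the bounds obtained there for all undirected graphs.

\begin{theorem}
\label{main}
For every undirected side-information graph $G$ and every finite field $\F_q$,
\[
\omega_c(\overline{G})\leq\beta(G)\leq\beta_{vl}(G)\leq\chi_c(\overline{G}).
\]
If $\overline{G}$ is circular perfect, then
\[
\beta(G)=\omega_c(\overline{G})=\chi_c(\overline{G}),
\]
and an optimal circular coloring of $\overline{G}$ gives a linear code of this rate.
\end{theorem}
\begin{IEEEproof}
If $\overline{G}$ has an edge, the first inequality is Lemma \ref{lower}. Otherwise it says that $l\geq t$ for every code. This holds because, with all other messages fixed, the $q^t$ values of $x_1$ must give distinct codewords. The last inequality and the code come from Lemma \ref{upper}. If $\overline{G}$ is circular perfect, the two ends of the chain are equal.
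\end{IEEEproof}

\begin{remark*}
The proof of Lemma \ref{lower} also gives the converse of \cite[Theorem 5]{MCJ} for unequal neighbourhoods. Suppose that receiver $i\in\Z_k$ knows only the $D$ messages before $x_i$ and the $U$ messages after it, where $0\leq U\leq D$ and $U+D\leq k-2$. Then (\ref{block}) becomes $u_D+\cdots+u_{D+U}\leq U$. Consequently
\[
k-\frac lt\leq D+(k-1-D)\frac{U}{U+1},
\]
which is the bound $l/t\geq(k-D+U)/(U+1)$.
\end{remark*}

\section{On the Product of Linear Broadcast Rates of Complementary Graphs}
\label{sec4}
We turn to the second theorem of \cite{BhK}. Its scalar case is well known \cite{Pee,LS}, and rests on the Kronecker product argument of Haemers \cite{Hae}. Bukh and Cox \cite{BuC} use the block form of that argument for Blasiak's fractional Haemers bound. The proof below applies the same idea directly to the encoders and decoders, in the matrix notation of \cite{MCJ}. It replaces the inductive lemma on tensor products in \cite{BhK} by one identity, and the two codes need not have the same message length.

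\begin{theorem}
\label{product}
Let $G$ and $G'$ be possibly directed graphs on $[n]$ whose side-information sets satisfy $S_i\cap S_i'=\emptyset$ for all $i$. Then, over the same field $\F_q$,
\[
\beta_{vl}(G)\,\beta_{vl}(G')\geq n.
\]
In particular this holds for $G'=\overline{G}$, and also when $G'$ is the complement of the undirected graph underlying $G$.
\end{theorem}
\begin{IEEEproof}
Take linear codes for $G$ and $G'$, with $l\times t$ matrices $B_j$ and $l'\times t'$ matrices $C_j$ respectively. When the side information of receiver $i$ in $G$ is zero, the codeword alone determines $x_i$. So $\sum_{j\notin S_i}B_jx_j\mapsto x_i$ is a well-defined linear map on a subspace of $\F_q^l$. Extend it to $\F_q^l$ and call its matrix $P_i$. Then
\[
P_iB_i=I,\qquad P_iB_j=0\quad\text{for }j\notin S_i\cup\{i\}.
\]
In the same way there is a matrix $Q_i$ with $Q_iC_i=I$ and $Q_iC_j=0$ for $j\notin S_i'\cup\{i\}$.

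For arbitrary $t\times t'$ matrices $Z_1,\ldots,Z_n$, form the $l\times l'$ matrix $W=\sum_jB_jZ_jC_j^T$. Every $j\neq i$ lies outside $S_i$ or outside $S_i'$, and therefore
\[
P_iWQ_i^T=\sum_j(P_iB_j)Z_j(Q_iC_j)^T=Z_i.
\]
Thus the $ll'$ entries of $W$ determine all $ntt'$ entries of $Z_1,\ldots,Z_n$, so $(l/t)(l'/t')\geq n$. Taking the infimum over both codes completes the proof.
\end{IEEEproof}

\section{Discussion}
\label{sec5}
The proof of Lemma \ref{lower} uses decodability in only two places, namely in $u_{k-1}=0$ and in (\ref{block}). The code of Lemma \ref{upper} shows why this is enough. For the complement of $K_{k/d}$ with the coloring $f(i)=i$, it has $u_m=1$ for $m<d-1$ and $u_m=(d-1)/d$ for $d-1\leq m\leq k-2$, so the bounds (\ref{whole}) and (\ref{block}) and the averaging step are all tight. The argument does not settle the question, left open in \cite{BhK}, of the broadcast rate when $G$ itself is circular perfect and $\overline{G}$ is not.

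\end{document}
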